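# Learn or Copy: How Many Networks a Graph Generator Needs to Produce a New One

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph generator that returns one of its training graphs has exactly the right output distribution. We determine when a generator can achieve this while returning something else. We consider dense graphon models on $n$ vertices with edge probabilities in $[1/4,3/4]$, arbitrary generators, and the worst case over a model class as $n\to\infty$.

For block models with at most $K\le n$ blocks of arbitrary proportions, the threshold is $K^2$ training graphs, up to powers of $\log n$. With at most $K^2/(\log n)^{50}$ training graphs, every generator faces a model and a test of vanishing level with the following property. With probability tending to one, the output is either rejected or agrees with a relabelled training graph on all but a vanishing fraction of vertex pairs. With many more than $K^2\log n$ training graphs, the whole law can be learned.

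For graphons with $\alpha$ bounded derivatives, the threshold lies between $n^{c/\alpha}$ and $n^{2/\alpha}$, for an absolute constant $c>0$. Hence no fixed degree of smoothness makes one training graph sufficient. Below these lower bounds, every edge-differentially private generator has worst-case total variation error tending to one. Our tests depend on the model and are not claimed to be computationally efficient.

**MSC2020 Subject Classification.** 05C80, 62C20, 62G10, 60B20

## 1 Introduction

Generative models for graphs are often trained on very few networks, sometimes on one. Xu and Reinert (2022) introduced AgraSSt to assess whether such a generator reproduces the distribution behind an observed graph, and they allow the generator to be trained on that graph. In their Karate Club study, CELL passes the assessment while two other generators fail.

Passing is informative only if the output is more than a copy of the input. Reinert and Xu (2024) therefore ask for both fidelity and diversity, and Jamadandi and Keriven (2026) find experimentally that diffusion models trained on one graph memorise in ways that usual checks miss. This raises a question that precedes the choice of any test or architecture: *can any training procedure produce a graph that has the right distribution and is not a copy?*

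There is reason to expect that it can. A single graph contains about $n^2/2$ edge indicators, which is far more than the $K^2$ parameters of a block model when $K\ll n$. If block labels were observed, shuffling the indicators within each pair of blocks would preserve the law exactly. We show that the answer changes when the labels are latent.

The closest results on graphs are due to Chanpuriya et al. (2021, 2023), who bound the number of short cycles a generator can produce in terms of the overlap between its samples. For dense graphs these bounds force only the constant overlap that independent samples already have. For general data, Axelrod et al. (2020) study the enlargement of a sample, where copying is allowed. Raskhodnikova et al. (2021) study the generation of one sample under record-level privacy, and Brown et al. (2021) show that accurate prediction can require memorisation. Trade-offs between novelty and accuracy are also the subject of the preprint *Copying Up to Coincidence* (2026). To our knowledge, no earlier result forces an arbitrary generator to reproduce an almost isomorphic copy of a training network.

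Our contributions are the following.

1. For $K$-block models we locate the number of training graphs needed at $K^2$, up to powers of $\log n$ (Theorem 3.1). Outside this window, either the law can be learned or worst-case fidelity forces copying.
2. We show that the obstruction also occurs for equal blocks with vanishing contrasts (Theorem 3.2). For graphons with $\alpha$ bounded derivatives, the number of training graphs needed is $n^{\Theta(1/\alpha)}$ (Theorem 3.3).
3. We derive consequences for Stein assessments, for edge privacy, and for graphons that do not vary with $n$ (Section 4).

Section 2 fixes the setting and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Background: fidelity and copying

A *graphon* here is a symmetric measurable function $W:[0,1]^2\to[1/4,3/4]$. To sample from its law $P_W$ on graphs with vertex set $[n]$, draw independent uniform $U_1,\dots,U_n$ and join $i,j$ independently with probability $W(U_i,U_j)$. We use two classes.

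- $\mathcal B_K$ consists of the step functions with at most $K$ blocks, of arbitrary lengths.
- For an integer $\alpha\ge1$, $\mathcal C_\alpha$ consists of the graphons for which $W-1/3$ and its partial derivatives up to order $\alpha$ are continuous and bounded by $1/12$.

A *generator* $G$ is any Markov kernel that maps training graphs $X_1,\dots,X_L$ to a graph $Y$ on $[n]$. It may know the model class and has unlimited computing power. Under $\Pr_W$ the training graphs are independent with law $P_W$.

Let
$$\delta(x,y)=\min_{\pi}\binom n2^{-1}\#\{i<j:\ x_{ij}\ne y_{\pi(i)\pi(j)}\},$$
where $\pi$ ranges over permutations of $[n]$.

**Definition 2.1.** The output $Y$ is a *copy* if $\delta(X_\ell,Y)\le(\log n)^{-1/4}$ for some $\ell$. Otherwise it is *new*.

A test is specified by its acceptance set $A$. Define
$$\operatorname{Fresh}(G,W)=\min_A\big\{P_W(A^c)+\Pr\nolimits_W(Y\in A,\ Y\text{ new})\big\}=\sum_y\min\big\{P_W(y),\ \Pr\nolimits_W(Y=y,\ Y\text{ new})\big\}.$$
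This is the part of the true law that the generator covers with new graphs. The two expressions give
$$1-\operatorname{Fresh}(G,W)\ \le\ d_{TV}(\mathcal L(Y),P_W)+\Pr\nolimits_W(Y\text{ is a copy})\ \le\ 2\,(1-\operatorname{Fresh}(G,W)).\tag{1}$$
For a class $\mathcal W$, put
$$\mathcal V_n(L,\mathcal W)=\sup_G\inf_{W\in\mathcal W}\operatorname{Fresh}(G,W).$$

Limits are taken as $n\to\infty$, and $K$ and $L$ may depend on $n$. We write w.h.p. for "with probability tending to one". The constant $C$ may change from line to line.

## 3 Learning or copying

### 3.1 Block models

**Theorem 3.1.** *Let $K\le n$.*

1. *If $L\le K^2/(\log n)^{50}$, then $\mathcal V_n(L,\mathcal B_K)\to0$.*
2. *If $L/(K^2\log n)\to\infty$ and $L\le e^n$, then $\mathcal V_n(L,\mathcal B_K)\to1$.*

By (1), part 1 says that every generator has a model on which
$$d_{TV}(\mathcal L(Y),P_W)+\Pr\nolimits_W(Y\text{ is a copy})\ge1-o(1).$$
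This trade-off is exact. It is attained by returning $X_1$ with some fixed probability and the empty graph otherwise. In part 2 the generator learns $P_W$ in total variation and samples from its estimate.

The proof of part 1 hides a small set of vertices from rare blocks in each training graph. A generator that passes the test must reproduce one of these sets. As it cannot locate them, it must reproduce almost all of a training graph.

### 3.2 Equal blocks and smooth graphons

Rare blocks are not the only obstruction. The next theorem uses equal blocks and a vanishing perturbation of a given model.

**Theorem 3.2.** *Fix $c>0$. Let $m,k,L$ be integers with*
$$(\log n)^2\le m\le n^{1/10000},\qquad m^{200}\le k\le 2m^{200},\qquad L\le m.$$
*Let $p$ be a symmetric $k\times k$ matrix with entries in $[\frac14+c,\frac12-c]\cup[\frac12+c,\frac34-c]$, whose row means differ pairwise by at least $n^{-1/3}$.*

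*For every generator there are a model $W$ with $2k$ equal blocks and a set $A$ such that*
$$P_W(A^c)+\Pr\nolimits_W\Big(Y\in A,\ \min_\ell\delta(X_\ell,Y)>m^{-1/7}\Big)=o(1),$$
*uniformly in the generator and in $p$. The model is obtained by halving each block of $p$ and changing the probabilities by at most $n^{-1/3}$. Membership of $A$ depends only on the subgraph induced by the first $n_1=\lfloor(1-5/k)n\rfloor$ vertices.*

Here the hidden structure is a community signal just below its detection threshold, twisted by unknown signs. A test that knows the signs sees the signal in long signed cycles. A generator that does not know them must retain a positive correlation with the coloured cycle counts of a training graph. We prove that this forces approximate isomorphism.

Because the perturbation is so small, it can be placed inside a very smooth graphon.

**Theorem 3.3.** *Fix an integer $\alpha\ge1$.*

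1. *If $L\le n^{1/(10000\alpha)}$, then $\mathcal V_n(L,\mathcal C_\alpha)\to0$.*
2. *If $L/n^{2/\alpha}\to\infty$ and $L\le e^n$, then $\mathcal V_n(L,\mathcal C_\alpha)\to1$.*

## 4 Applications

### 4.1 Assessing graph generators

Take $W$ and $A$ from part 1 of Theorem 3.1 or 3.3. An observed graph lies in $A$ w.h.p., whether or not it was used for training. A generated graph is, w.h.p., either a copy or outside $A$. The single statistic $\mathbb 1_A$ thus separates the observed graph from the new graphs that the generator produces.

This test is a graph kernel Stein test in the sense of Xu and Reinert (2021). The Glauber Stein operator $\mathcal A$ of $P_W$ is irreducible, so $\mathcal Af=\mathbb 1_{A^c}-P_W(A^c)$ has a solution $f$. For the kernel $f(x)f(y)$ the Stein statistic is $|\mathcal Af|$, and thresholding it at $1/2$ gives our test.

A goodness-of-fit assessment of a generator trained on few graphs should therefore be accompanied by a check for copying up to relabelling.

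### 4.2 Private generators

A generator is *$\varepsilon$-edge-private* if changing one edge indicator in one training graph changes each output probability by a factor of at most $e^\varepsilon$.

**Corollary 4.1.** *Fix any $\varepsilon<\infty$. Under the hypothesis of part 1 of Theorem 3.1 or 3.3, every sequence of $\varepsilon$-edge-private generators satisfies $\sup_W d_{TV}(\mathcal L(Y),P_W)\to1$, with the supremum over the corresponding class.*

### 4.3 Fixed graphons

The hard models above vary with $n$. Along a subsequence, this is unnecessary.

**Corollary 4.2.** *Let $L\le(\log n)^2$ and let $(G_n)$ be any sequence of generators. The graphons $W$ with $\liminf_n\operatorname{Fresh}(G_n,W)=0$ form a residual, and hence dense, subset of the space of graphons with the $L^1$ metric.*

## 5 Discussion and future directions

The results are asymptotic, concern dense graphs, and have exponents that we have not optimised. They do not preclude new and faithful samples for a restricted model, or against a restricted family of tests. Several questions remain.

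(i) Is the threshold still $K^2$, up to logarithms, when the blocks must have equal size?

(ii) What is the exact exponent for $\mathcal C_\alpha$?

(iii) Can a bounded number of blocks force copying?

(iv) Do the results persist for sparse graphs, or for tests that run in polynomial time?

## Appendix A. Proofs

Throughout, $n$ is sufficiently large. Each lower bound is proved on average over a random model, which suffices. Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 3.1, part 1

Code edge indicators by $\pm1$, with $-1$ on the diagonal. Put
$$\gamma=1/\log n,\qquad \epsilon=\gamma^4,\qquad t=\lceil\gamma^{-12}\rceil,\qquad k=K-1.$$
The hypothesis gives $L\le n^2$, $Lt^4\le k^2$ and $t^2/k\to0$.

Let $C_0$ be a sufficiently large absolute constant, and let $t\le s\le2t$. Call $(u_1,\dots,u_s)\in[n]^s$ *matched* for $(x,y)$ if there are $v_1,\dots,v_s\in[n]$ such that $x_{u_iu_j}=y_{v_iv_j}$ for all but $C_0\gamma\binom s2$ pairs $i<j$.

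The following lemma uses the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma A.1.** *Suppose that any two rows of $x$ differ in at least $n/3$ places, and that a proportion at least $e^{-21\gamma^2t}$ of $[n]^s$ is matched for $(x,y)$. Then $\delta(x,y)\le C\gamma$.*

*Proof.* Draw a matched tuple $(U_i)$ uniformly, choose witnesses $(V_i)$, and permute the indices at random. The pairs $O_i=(U_i,V_i)$ are exchangeable, so
$$I(O_{j+1};O_{j+2}\mid O_{\le j})=H(O_{j+1}\mid O_{\le j})-H(O_{j+2}\mid O_{\le j+1}).$$
These terms sum over $j$ to at most $2\log n$. Hence one of them, with $j<\lceil\gamma^{-3}\rceil$, is at most $2\gamma^2$. For this $j$, subadditivity of entropy gives
$$(s-j)\,H(U_{j+1}\mid O_{\le j})\ge s\log n-21\gamma^2t-2j\log n,$$
so $H(U_{j+1}\mid O_{\le j})\ge\log n-C\gamma^2$. Also, the pair $(j+1,j+2)$ is a mismatch with probability at most $C_0\gamma$.

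Apply Pinsker's inequality and average over $O_{\le j}$. This yields a law $\omega$ on $[n]^2$ whose first marginal is within $C\gamma$ of uniform, and under which two independent draws satisfy $x_{UU'}\ne y_{VV'}$ with probability at most $C\gamma$. Drawing $f(u)$ from $\omega(\cdot\mid u)$ independently for each $u$ shows that some $f:[n]\to[n]$ has at most $C\gamma n^2$ mismatches $x_{uu'}\ne y_{f(u)f(u')}$.

All but $C\gamma n$ rows contain fewer than $n/6$ mismatches. The map $f$ is injective on these rows, because two of them with the same image would differ in fewer than $n/3$ places. Extend this restriction to a permutation. ∎

**The model and the test.** Each vertex is *rare* with probability $(1+\gamma)t/n$, and then receives a uniform type in $[k]$. Let $H_{ab}$, for unordered pairs of distinct types, be independent uniform signs. Rare vertices of distinct types $a,b$ are joined with probability $(1+\epsilon H_{ab})/2$. All other pairs are joined with probability $1/2$. This model lies in $\mathcal B_K$.

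The test accepts $y$ if there are distinct vertices $v_1,\dots,v_t$ and distinct types $a_1,\dots,a_t$ with
$$\sum_{i<j}y_{v_iv_j}H_{a_ia_j}\ge(1-\gamma)\,\epsilon\binom t2.\tag{2}$$
A true sample w.h.p. contains $t$ rare vertices of distinct types. By Hoeffding's inequality it is then accepted w.h.p.

**Typical types.** For $T\subset[k]$, let $c_\ell(T)$ count the rare vertices of $X_\ell$ with type in $T$. The following hold w.h.p.

(a) Each training graph has between $t$ and $(1+2\gamma)t$ rare vertices.

(b) Among the rare vertices of any one or two training graphs, at most $10/\gamma$ share their type with another of them.

(c) For all $T$ with $|T|\le2t$, we have $\sum_\ell(c_\ell(T)-1)_+\le3t/\gamma$.

Property (a) is a Chernoff bound; condition on these counts. For (b), the probability of at least $j$ repetitions is at most $(16t^2/k)^j\le e^{-j}$. Take $j=\lceil5/\gamma\rceil$ and sum over at most $n^4$ pairs of graphs. For (c), the bound $\Pr(c_\ell(T)\ge j)\le(4t^2/k)^j$ gives $\mathbb Ee^{(c_\ell(T)-1)_+}\le1+Ct^4/k^2$. By independence over $\ell$, a given $T$ fails with probability at most $Cn^{-3t}$, and there are at most $n^{2t}$ sets.

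W.h.p. the rows of every $X_\ell$ are also separated as in Lemma A.1, since columns belonging to non-rare vertices consist of fair coins.

**An accepted output matches a rare set.** Let $n_{ab}$ count the vertex pairs of types $\{a,b\}$ in all training graphs. Given the types and the training graphs, the signs $H_{ab}$ are independent of each other and of $Y$. Their conditional means are
$$h_{ab}=\tanh\Big(\operatorname{artanh}(\epsilon)\sum X_{\ell,uu'}\Big),$$
where the sum runs over these $n_{ab}$ pairs. Thus $|h_{ab}|\le\epsilon n_{ab}$, and $h_{ab}=\epsilon X_{\ell,uu'}$ when $n_{ab}=1$.

Since $(nk)^t\exp\{-\gamma^2\epsilon^2\binom t2/2\}\to0$, Hoeffding's inequality shows that w.h.p. every solution of (2) for $Y$ satisfies
$$\sum_{i<j}Y_{v_iv_j}h_{a_ia_j}\ge(1-2\gamma)\,\epsilon\binom t2.\tag{3}$$
Write $T=\{a_1,\dots,a_t\}$ and $c_\ell=c_\ell(T)$. Then (3) implies $\sum_\ell\binom{c_\ell}2\ge(1-2\gamma)\binom t2$.

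By (c), the indices with $c_\ell\le\gamma^2t$ contribute at most $2\gamma t^2$ to this sum, and there are at most $4\gamma^{-3}$ other indices. By (b) and Bonferroni's inequality, the $c_\ell$ of those other indices sum to at most $t+160\gamma^{-7}\le(1+\gamma)t$. Consequently one index $\ell$ has $c_\ell\ge(1-C\gamma)t$, and all remaining indices together contribute at most $C\gamma t^2$.

Call $\{a,b\}\subset T$ *clean* if $n_{ab}=1$ and its vertex pair lies in $X_\ell$. By the last bound and (b), the sum of $n_{ab}$ over pairs in $T$ that are not clean is at most $C\gamma t^2$. Now (3) shows that $X_\ell$ and $Y$ agree on at least $(1-C\gamma)\binom t2$ clean pairs. By (a), the tuple of all rare vertices of $X_\ell$ is therefore matched for $(X_\ell,Y)$.

**The rare set cannot be located.** Fix $\ell$. Condition on randomly ordered lists of the rare types in each graph, satisfying (a)–(c), and on the other training graphs. Condition also on the signs $H_{ab}$ with $n_{ab}\ge2$.

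By (b), and by (c) applied to the set of types in $X_\ell$, the number of vertex pairs in $X_\ell$ that use one of these signs is at most
$$20t/\gamma+15t/\gamma^2\le20t/\gamma^2.$$
All other pairs in $X_\ell$ are conditionally independent fair coins. Hence the joint law of the rare tuple and $X_\ell$ has density at most $(1+\epsilon)^{20t/\gamma^2}\le e^{20\gamma^2t}$ with respect to a uniform tuple of distinct vertices and an independent $G(n,1/2)$.

Under this product law the tuple is independent of $(X_\ell,Y)$. By Lemma A.1, the event that the rows are separated, $Y$ is new and the tuple is matched has probability at most $2e^{-21\gamma^2t}$. Summing over $\ell$,
$$\Pr(Y\text{ is accepted and new})\le o(1)+2Le^{-\gamma^2t}\to0.\qquad∎$$

### A.2 Proof of Theorem 3.2

Constants may depend on $c$. Set
$$q=m^{84},\qquad R=m^{11},\qquad r=\lfloor(1-6/k)n/k\rfloor,\qquad n'=kr,$$
$$\gamma=m^{-1/3},\qquad\eta=k^{-1/3},\qquad\bar\nu=(1+8/k)qr,\qquad\epsilon^2=(1-1/m)/\bar\nu.$$

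#### A.2.1 Models and statistics

Each vertex has an independent uniform *colour* in $[k]$ and *spin* in $\{\pm1\}$. Under $P_0$, vertices of colours $a,b$ are joined with probability $p_{ab}$. Put $\sigma_{ab}^2=p_{ab}(1-p_{ab})$.

A *patch* $\phi=(S,d)$ consists of a $q$-set $S\subset[k]$ and a sign $d_{ab}$ for each pair of distinct colours in $S$. We write $\mathbb E_\phi$ for the average over a uniform patch. Let $\theta=(\phi_1,\dots,\phi_R)$ consist of independent uniform patches, conditioned on their colour sets being disjoint. This event has probability at least $1-R^2q^2/k\to1$.

Under $P_\theta$, vertices with spins $s,s'$ and distinct colours $a,b$ in the same patch are joined with probability
$$p_{ab}+\epsilon\,\sigma_{ab}\,d_{ab}\,ss'.$$
Other probabilities are unchanged. Since $\epsilon\le n^{-1/3}$, these models have the required form.

A colouring is *balanced* if each colour occurs at least $r$ times in $[n_1]$ and at most $(1+8/k)r$ times in $[n]$. By Chernoff's bound, w.h.p. all $L$ colourings are balanced, and we condition on balanced colourings below. The *core* of a colour consists of its first $r$ vertices.

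For vertices $i,j$ of distinct colours $a,b$, put $Z_{ij}=(X_{ij}-p_{ab})/\sigma_{ab}$. Under $P_0$ these variables are independent, centred, of variance one, and bounded by $2$. Restricting to cores gives a symmetric $n'\times n'$ *array* $Z$, with $r\times r$ blocks $Z_{ab}$ and with $Z_{aa}=0$. Let $\mathcal Z$ be the set of possible arrays.

For $w=(a_1,\dots,a_m)$, let
$$C_w(Z)=r^{-m/2}\operatorname{tr}(Z_{a_1a_2}\cdots Z_{a_ma_1}).$$
For distinct colours this depends only on the cycle that $w$ defines in the complete graph on $[k]$. A $q$-set contains $M=q(q-1)\cdots(q-m+1)/(2m)$ such cycles. With $d^w$ the product of the signs along $w$, define
$$\tau_\phi(Z)=M^{-1/2}\sum_{w\subset S}d^w\,C_w(Z),\qquad\mu=\epsilon^mr^{m/2}M^{1/2}.$$
Then $\mu^2\sim1/(2em)$. Signed cycles are the standard statistics below the detection threshold (Mossel et al., 2015; Banerjee, 2018).

Given the colours, the likelihood ratio of $P_\theta$ to $P_0$ is $\prod_g\lambda_{\phi_g}$. Expanding as in Aizenman et al. (1987),
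$$\lambda_\phi=\mathbb E_s\prod_{\{i,j\}}(1+\epsilon\, d_{ab}s_is_jZ_{ij})=\sum_F\epsilon^{|F|}d^{\partial F}Z^F.$$
Here the product runs over pairs $i,j$ with distinct colours $a,b\in S$. The sum runs over sets $F$ of such pairs in which every degree is even, and $Z^F=\prod_{ij\in F}Z_{ij}$. The set $\partial F$ consists of the colour pairs used an odd number of times. Write $\Lambda_\phi=\prod_\ell\lambda_\phi(X_\ell)$.

In a complete graph on $\nu\le\bar\nu$ vertices, and for $0\le u<1/\bar\nu$,
$$\sum_{F\text{ even}}u^{|F|}=\mathbb E_s\prod_{i<j}(1+us_is_j)\le\mathbb E_s\,e^{u(\sum s_i)^2/2}\le(1-u\bar\nu)^{-1/2}.\tag{4}$$
In particular, $\mathbb E_0\lambda_\phi^2\le\sqrt m$ and $\mathbb E_0\Lambda_\phi^2\le m^{m/2}$.

#### A.2.2 Two counting lemmas

**Lemma A.2.** *For every patch, $\mathbb E_0\tau_\phi^{4m}\le2(256m^7)^{2m}$.*

*Proof.* Put $h=2m$, $D=2hm$ and $\nu=qr$. Expand the power into $2h$ cycles, each listed with a root and an orientation, so that there are $D$ positions in total.

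A term with nonzero expectation uses each of its edges at least twice. Suppose it has $hm-t$ distinct vertices. It then has at least $hm-t$ distinct edges, so its expectation is at most $4^t$ in absolute value.

Call a vertex *light* if it is visited exactly twice. Both visits then use the same two edges. Since $\sum(\text{visits}-2)=2t$, the other vertices occupy at most $6t$ positions.

Name the vertices in order of first appearance. Record the names at the first two positions of each cycle, at all positions of vertices that are not light, and at the positions immediately following these. There are at most $D^{4h+24t}$ such records.

The record determines all names. At an unrecorded position, both the current vertex and its predecessor are light. If the predecessor occurs in an earlier cycle, that cycle identifies the current vertex. If it does not, the current vertex appears for the first time.

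Using $Mr^m\ge\nu^m/(4m)$ and $4D^{24}\le\nu/2$,
$$\mathbb E_0\tau_\phi^{2h}\le\frac{(2m)^{-2h}}{(Mr^m)^h}\sum_{t\ge0}4^tD^{4h+24t}\nu^{hm-t}\le2\,(D^4/m)^h.\qquad∎$$

For fixed $S$, expand $\Lambda_{(S,d)}=\sum_\Gamma\widehat\Lambda_S(\Gamma)\,d^\Gamma$ over sets $\Gamma$ of colour pairs. Let $Z_\ell$ be the array of $X_\ell$. For the empty set and for $m$-cycles $w\subset S$, define errors $e_S$ by
$$\widehat\Lambda_S(\emptyset)=1+e_S(\emptyset),\qquad\widehat\Lambda_S(w)=\epsilon^mr^{m/2}\sum_\ell C_w(Z_\ell)+e_S(w).$$
Put $\|e_S\|^2=e_S(\emptyset)^2+\sum_we_S(w)^2$.

**Lemma A.3.** *We have $\mathbb E_0\|e_S\|^2=o(m^{-24})$. Consequently the mixture over $\theta$ of the laws of the coloured training graphs is within $o(1)$ of their law under $P_0$, in total variation.*

*Proof.* The terms of $\Lambda_\phi$ are indexed by tuples $F=(F_1,\dots,F_L)$ of even graphs. Let $|F|$ be the total number of edges, and let $\partial F$ be the symmetric difference of the $\partial F_\ell$. Call a nonempty tuple *bad* if $\partial F$ is empty or an $m$-cycle, unless $F$ consists of a single $m$-cycle on core vertices with distinct colours. By orthonormality,
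$$\mathbb E_0\|e_S\|^2=\sum_{F\text{ bad}}\epsilon^{2|F|}.$$

By (4) with $u=\epsilon^2e^{1/(2m)}$, tuples with more than $m^3$ edges contribute at most $e^{-m^2/2}(2m)^{m/2}$. Every other tuple has at most $m^3$ vertices.

Consider all even tuples in the complete graphs on the vertices with colours in $S$. Their weights are invariant under relabelling within each graph. We may therefore replace the indicator of being bad by its probability under uniform relabelling.

Place the vertices of a tuple one at a time. Call a step a *fault* if it lands outside the cores or uses a colour already used by the tuple. Each step has conditional fault probability at most $5m^3/q$. Hence at least $f$ faults occur with probability at most $(5m^6/q)^f$.

A bad tuple with $j$ nonempty members has at least $j/3$ faults, for the following reasons.

- It has at least one fault. Otherwise $\partial F$ would be isomorphic to the disjoint union of the members, which gives the excluded case.
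- If a nonempty member has no vertex sharing its colour with another vertex of the tuple, then its image is a union of components of $\partial F$. This can happen for at most one member, so there are at least $(j-1)/2$ faults.

By (4), tuples with $j$ nonempty members have total weight at most $(L\sqrt m)^j$. Their bad contribution is thus at most
$$\sum_{j\ge1}\big(m^{3/2}(5m^6/q)^{1/3}\big)^j=O(m^{-49/2}).$$

For the second claim, fix disjoint sets $S_1,\dots,S_R$ and average over the signs. The resulting density is $\prod_g(1+e_{S_g}(\emptyset))$. Its factors are independent with mean one, so its $\chi^2$-divergence is at most $(1+m^{-24})^R-1\to0$. ∎

#### A.2.3 Coloured cycle counts determine the graph

Let $\rho(Z,Z')$ be the average of $C_w(Z)C_w(Z')$ over all $m$-cycles of distinct colours in $[k]$.

Consider block-diagonal matrices $Q=\operatorname{diag}(Q_1,\dots,Q_k)$ with the Frobenius inner product. On this space define the self-adjoint operator
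$$(T_{Z,Z'}Q)_a=\frac1{n'}\sum_bZ_{ab}\,Q_b\,(Z'_{ab})^\top.$$
Operators of this kind are used by Pisier (2014) to separate quantum expanders. The operator has blocks $Z_{ab}\otimes Z'_{ab}/n'$, so
$$\operatorname{tr}T_{Z,Z'}^m=\kappa\,\rho(Z,Z')+\tilde\rho(Z,Z').\tag{5}$$
Here $\kappa\ge1-m^2/k$ is the proportion of sequences in $[k]^m$ without repetition. The term $\tilde\rho$ is $k^{-m}$ times the sum of $C_w(Z)C_w(Z')$ over the remaining sequences.

Let $\Pi$ be the orthogonal projection onto multiples of the identity. Call $Z$ *regular* if
$$\|T_{Z,Z}-\Pi\|\le\eta,\qquad\tilde\rho(Z,Z)\le m^{-2},\qquad\mathbb E_\phi\,\tau_\phi(Z)^{4m}\le m^{16m}.$$
The first condition gives $\operatorname{tr}T_{Z,Z}^m\le(1+\eta)^m+n^2\eta^m\le1+2m\eta$. It therefore implies $\rho(Z,Z)\le2$. It also gives $\|Z\|_F^2=n'\langle I,T_{Z,Z}I\rangle\le(1+\eta)n'^2$.

**Lemma A.4.** *Under $P_0$, the array is regular with probability $1-o(1/m)$.*

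*Proof.* We use two standard bounds.

- An $r\times r$ matrix with independent, centred, bounded entries has norm at most $C\sqrt r$ with probability at least $1-e^{-r}$ (Vershynin, 2018, Theorem 4.4.5).
- Independent centred symmetric $D\times D$ matrices with $B_j^2\preceq A_j^2$, for deterministic $A_j$, satisfy $\Pr(\|\sum B_j\|\ge x)\le2D\exp\{-x^2/(8\|\sum A_j^2\|)\}$ (Tropp, 2012, Theorem 1.3).

Since $\mathbb E_0Z_{ab}Q_bZ_{ab}^\top=\operatorname{tr}(Q_b)I$ for $a\ne b$, we have $\|\mathbb E_0T_{Z,Z}-\Pi\|\le1/k$.

Split $T_{Z,Z}$ into independent summands indexed by $\{a,b\}$, and set a summand to zero when $\|Z_{ab}\|>C\sqrt r$. This changes the mean by an exponentially small amount. Each summand now has norm at most $C/k$ and acts only on blocks $a$ and $b$. The second bound thus applies with $\|\sum A_j^2\|\le C/k$. Hence the first condition fails with probability at most
$$2n^2e^{-k^{1/3}/C}+k^2e^{-r}\le e^{-m^3}.$$

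We always have $\|T_{Z,Z}\|\le Cn$, so $\mathbb E_0\operatorname{tr}T_{Z,Z}^m\le1+3m\eta$. As $\mathbb E_0\rho(Z,Z)=1$, equation (5) gives $\mathbb E_0\tilde\rho(Z,Z)\le4m\eta$. Markov's inequality now gives the second condition. Together with Lemma A.2, it also gives the third. ∎

Call $Z$ *rigid* if the following holds for a fixed, sufficiently large constant $C_1$. Whenever $O$ is block-diagonal and orthogonal, $\varsigma\in\{\pm1\}$, and
$$\operatorname{dist}_F(\varsigma\,O^\top ZO,\ \mathcal Z)\le5\sqrt\gamma\,n',\tag{6}$$
then $\varsigma=1$, and one of $\pm O$ is within squared Frobenius distance $C_1\sqrt\gamma\,n'$ of a block-diagonal permutation matrix.

**Lemma A.5.** *Under $P_0$, the array is rigid with probability $1-o(1/m)$.*

*Proof.* Fix $O$ and $\varsigma$, and let $f(Z)$ be the distance in (6). Let $D(Z)$ be the Hamming distance, counted in independent entries, from $Z$ to the set $\{f\le6\sqrt\gamma\,n'\}$, which we may assume nonempty. Then $f\le6\sqrt\gamma\,n'+C\sqrt D$.

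If $\mathbb E_0f^2\ge C_2\gamma n'^2$ for a large constant $C_2$, it follows that $\mathbb E_0D\ge\gamma n'^2$. The bounded differences inequality then gives
$$P_0(f\le6\sqrt\gamma\,n')\le e^{-2\gamma^2n'^2}.$$

The block-diagonal orthogonal matrices have a $1/n$-net in operator norm of size at most $(3n)^{n'^2/k}$, and $(\log n)/k=o(\gamma^2)$. Passing to the nearest net point changes $f$ by at most $C$. So, outside an event of probability $e^{-\gamma^2n'^2}$, every solution of (6) is within $1/n$ of a net point with $\mathbb E_0f^2\le C_2\gamma n'^2$. It remains to prove the conclusion for such a point $O$.

Put $c_i=\sum_uO_{ui}^3$. For $i,j$ of distinct colours $a,b$, let $\zeta=\varsigma(O^\top ZO)_{ij}$, and let $z_0,z_1$ be the two possible entries of $Z_{ab}$. Then $z_0z_1=-1$. The third moment of an entry is $g=z_0+z_1=(1-2p_{ab})/\sigma_{ab}$, and $|g|\ge4c$.

The variable $\zeta$ has mean zero, variance one, third moment $\varsigma gc_ic_j$, and bounded fourth moment. Thus
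$$|g|\,|1-\varsigma c_ic_j|=\big|\mathbb E_0\,\zeta(\zeta-z_0)(\zeta-z_1)\big|\le C\big(\mathbb E_0\operatorname{dist}(\zeta,\{z_0,z_1\})^2\big)^{1/2}.$$
Square and sum over $i,j$. Pairs of equal colour add only $O(n'^2/k)$, so the average of $(1-\varsigma c_ic_j)^2$ over all pairs is at most $C\gamma$.

By Jensen's inequality, the mean $\bar c$ of the $c_i$ satisfies $|1-\varsigma\bar c^2|\le C\sqrt\gamma$. Hence $\varsigma=1$ and, after replacing $O$ by $-O$ if necessary, $\bar c\ge1-C\sqrt\gamma$.

Since $c_i\le\max_uO_{ui}$, the column maxima have average at least $1-C\sqrt\gamma$. All but $C\sqrt\gamma\,n'$ of them exceed $3/4$, and these lie in distinct rows. Extend their positions to a permutation within each block. The resulting matrix is within squared distance $C\sqrt\gamma\,n'$ of $O$. ∎

**Lemma A.6.** *Let $Z$ be regular and rigid, and let $Z'$ be regular. Then either $|\rho(Z,Z')|\le4m^{-2}$, or a permutation within the cores makes the two arrays agree in all but $C\sqrt\gamma\,n'^2$ entries.*

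*Proof.* Write $T=T_{Z,Z'}$. Cauchy–Schwarz gives $|\tilde\rho(Z,Z')|\le m^{-2}$. If $\|T\|\le1-\gamma$, then
$$|\operatorname{tr}T^m|\le n^2e^{-m^{2/3}}\le m^{-2},$$
and (5) gives the first alternative.

Otherwise, take $Q$ with $\|Q\|_F^2=n'$ and $TQ=\varsigma\|T\|Q$, where $\varsigma=\pm1$. For any block-diagonal orthogonal $O$, expansion around $Q$ gives
$$\varsigma\langle O,TO\rangle\ge\|T\|\,\big(n'-2\|O-Q\|_F^2\big).$$
Also $n'\langle O,TO\rangle=\operatorname{tr}(O^\top ZOZ')$. Therefore, provided $\|O-Q\|_F^2\le n'/2$,
$$\|\varsigma O^\top ZO-Z'\|_F^2\le4\gamma n'^2+4n'\|O-Q\|_F^2.\tag{7}$$

Take a blockwise singular value decomposition $Q=U\Sigma V^\top$, with singular values $\omega_i$ of mean $\bar\omega\le1$. By Cauchy–Schwarz and regularity,
$$\begin{aligned}\|T\|\,n'&=\frac1{n'}\Big|\sum_{i,j}\omega_i\omega_j(U^\top ZU)_{ij}(V^\top Z'V)_{ij}\Big|\\&\le\langle U\Sigma U^\top,T_{Z,Z}\,U\Sigma U^\top\rangle^{1/2}\,\langle V\Sigma V^\top,T_{Z',Z'}\,V\Sigma V^\top\rangle^{1/2}\le(\bar\omega^2+\eta)\,n'.\end{aligned}$$
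Hence $O=UV^\top$ satisfies $\|O-Q\|_F^2=2n'(1-\bar\omega)\le4\gamma n'$. By (7), it satisfies (6).

Rigidity now gives $\varsigma=1$ and a block-diagonal permutation matrix within squared distance $C\sqrt\gamma\,n'$ of $Q$ or $-Q$. Apply (7) to this matrix, changing the sign of $Q$ if needed. Unequal entries in the same position of two arrays differ by at least $2$, so the second alternative follows. ∎

#### A.2.4 Completion of the proof

**The test.** Given $y$, restrict it to $[n_1]$. Give each vertex the colour whose row mean in $p$ is nearest to its degree divided by $n_1-1$. Under $P_0$ and under every $P_\theta$, the degree of a vertex of colour $a$ is binomial with success probability equal to the mean of row $a$. All colours are therefore recovered w.h.p.

Let $A_\theta$ be the set of $y$ for which each estimated colour has at least $r$ vertices, the resulting array $Z'$ is regular, and
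$$\frac1R\sum_{g=1}^R\tau_{\phi_g}(Z')\ge\frac\mu2.\tag{8}$$

We shall twice use the pointwise bound
$$\tau^2\le m^9+m^{-9(m-1)}\tau^{2m}.\tag{9}$$

**Level.** By Lemmas A.3 and A.4, a true sample is regular w.h.p., on average over $\theta$. Given the colours, the variables $\tau_{\phi_g}$ are independent under $P_\theta$, with mean $\mu$. By (4), (9), Lemma A.2 and Cauchy–Schwarz, their second moments are at most $2m^9$. Chebyshev's inequality shows that (8) fails with probability $O(m^9/(R\mu^2))=O(1/m)$.

**Power.** Let $\mathcal E$ be the event that the training colourings are balanced, all $Z_\ell$ are regular and rigid, and
$$\mathbb E_\phi\Lambda_\phi^2\le m^m,\qquad\mathbb E_S\|e_S\|^2\le m^{-24}.$$
By the preceding lemmas, (4) and Markov's inequality, $\mathcal E$ holds w.h.p. under $P_0$. By Lemma A.3, it also holds w.h.p. under the mixture.

Fix training data in $\mathcal E$. Fix an output $y$ with regular array $Z'$ and $\min_\ell\delta(X_\ell,y)>m^{-1/7}$. The arrays omit only a fraction $O(1/k)$ of all vertex pairs, and $\sqrt\gamma=m^{-1/6}$. Lemma A.6 therefore gives $|\rho(Z_\ell,Z')|\le4m^{-2}$ for every $\ell$.

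Put $\bar\Lambda=\mathbb E_\phi\Lambda_\phi=1+O(m^{-12})$. Let $\pi$ be the law on patches with density $\Lambda_\phi/\bar\Lambda$. Orthogonality of the monomials in $d$ gives
$$\bar\Lambda\,\mathbb E_\pi\tau_\phi(Z')=\mu\sum_\ell\rho(Z_\ell,Z')+\mathbb E_S\,M^{-1/2}\sum_{w\subset S}e_S(w)\,C_w(Z').$$
The first term is at most $4\mu/m$ in absolute value. By Cauchy–Schwarz, the second is at most $m^{-12}\rho(Z',Z')^{1/2}$. Hence $\mathbb E_\pi\tau_\phi(Z')=o(\mu)$.

Regularity and Cauchy–Schwarz give $\mathbb E_\phi\Lambda_\phi\tau_\phi(Z')^{2m}\le m^{17m/2}$. By (9), it follows that $\mathbb E_\pi\tau_\phi(Z')^2\le2m^9$. So $R$ independent patches drawn from $\pi$ satisfy (8) with probability $O(1/m)$.

Removing the conditioning on disjoint patches costs a factor of at most $2$, and $\bar\Lambda^R\to1$. Therefore
$$\mathbb E_\theta\Big[\prod_g\Lambda_{\phi_g}\,\mathbb 1\{y\in A_\theta\}\Big]\le2\bar\Lambda^R\cdot O(1/m)=O(1/m),$$
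uniformly over these training data and outputs. Integrate this bound against the $P_0$-law of the coloured training graphs and the kernel $G$. This gives
$$\mathbb E_\theta\Pr\nolimits_\theta\Big(Y\in A_\theta,\ \min_\ell\delta(X_\ell,Y)>m^{-1/7}\Big)=o(1).$$
Together with the bound on the level, this proves the theorem. ∎

### A.3 Proof of Theorem 3.3, part 1

We reduce the claim to Theorem 3.2, applied with
$$m=\lfloor n^{1/(10000\alpha)}\rfloor,\qquad k=m^{200},\qquad p_{ab}=\tfrac13+n^{-1/4}(a+b)/k.$$
The block matrices $B$ produced by that theorem satisfy $|B_{tt'}-1/3|\le3n^{-1/4}$.

**Smoothing.** Write $u=(t-1+\xi)/(2k)$ with $t\in[2k]$ and $\xi\in[0,1)$. Choose smooth functions $\psi,\chi,\zeta:[0,1]\to[0,1]$ that vanish near the endpoints, have $j$th derivatives $O(k^j)$, and satisfy the following.

- $\psi=1$ on the support of $\chi$, and $\psi=0$ on the support of $\zeta$.
- $\chi=1$ on a set of measure $1-1/k$.
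- $\zeta=1$ on a set of measure $1/(10k)$.

Define
$$W_B(u,u')=\tfrac13+\psi(\xi)\psi(\xi')\big(B_{tt'}-\tfrac13\big)+n^{-1/5}\big(\chi(\xi)\zeta(\xi')+\zeta(\xi)\chi(\xi')\big).$$
The derivatives of $W_B-1/3$ up to order $\alpha$ are $O(k^{2\alpha}n^{-1/5})=o(1)$. Hence $W_B\in\mathcal C_\alpha$.

**Converting the input.** Given a sample from the block model $B$, draw independent uniform $\xi_i$.

- If $\psi(\xi_i)\psi(\xi_j)>0$, keep the indicator of $ij$ with this probability. Otherwise redraw it with success probability $1/3$.
- If $\psi(\xi_i)\psi(\xi_j)=0$, then $W_B$ does not involve $B$ or the types, and we draw the indicator directly.

This map $\Phi$ does not depend on $B$ and produces a sample from $P_{W_B}$. W.h.p. it changes a fraction at most $3/k$ of the pairs in each of the $L$ graphs.

**Converting the output.** Split $[n]$ into fixed sets $I_1,I_2,I_3$, with $|I_1|=|I_2|=\lfloor n/k\rfloor$. Let $J$ consist of the vertices of $I_1$ that are adjacent to more than a fraction $\frac13+\frac12n^{-1/5}$ of $I_2$. Select the vertices of $I_3$ that are adjacent to more than a fraction $\frac13+\frac16n^{-1/5}$ of $J$. Let $\Psi$ relabel the graph so that the first $n_1$ selected vertices come first, and let it do nothing if there are too few.

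Under $P_{W_B}$, a vertex has expected adjacency fraction $\frac13+n^{-1/5}(\zeta(\xi)+o(1))$ given its own latent variable. By Hoeffding's inequality, w.h.p. $J$ contains every vertex of $I_1$ with $\zeta=1$, and only vertices with $\zeta\ge1/3$. In particular, $|J|\ge n/(20k^2)$ w.h.p.

On this event, $i\in I_3$ is joined to $j\in J$ with probability $\frac13+n^{-1/5}\chi(\xi_i)\zeta(\xi_j)$, which does not involve the type of $i$. W.h.p. every vertex of $I_3$ with $\chi=1$ is selected, and none with $\chi=0$ is. There are then at least $n_1$ selected vertices, all with $\psi=1$ and $\zeta=0$.

The selection uses neither the types in $I_3$ nor the edges within $I_3$. Hence the first $n_1$ vertices after applying $\Psi$ induce a graph whose law is within $o(1)$ of the block model $B$ on $n_1$ vertices.

**Conclusion.** Given $G$, apply Theorem 3.2 to the generator that applies $\Phi$ to each input, then $G$, and then $\Psi$. This yields $B$ and $A$. The set $\Psi^{-1}(A)$ has $P_{W_B}$-probability $1-o(1)$. The map $\Psi$ preserves isomorphism classes, and $m^{-1/7}+3/k<(\log n)^{-1/4}$. Therefore $\operatorname{Fresh}(G,W_B)=o(1)$. ∎

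### A.4 Proof of part 2 of Theorems 3.1 and 3.3

Given $M$ candidate laws $P_1,\dots,P_M$ and $L$ samples from $P$, the minimum distance estimate $\widehat P$ satisfies
$$\mathbb E\,d_{TV}(\widehat P,P)\le3\min_jd_{TV}(P_j,P)+C\sqrt{(\log M)/L}$$
(Devroye and Lugosi, 2001, Chapter 6).

For $\mathcal B_K$, round the block proportions and probabilities to precision $n^{-3}$. This gives a net of total variation radius $o(1)$ with $\log M\le CK^2\log n$.

The class $\mathcal C_\alpha$ has a net of radius $\epsilon/n$ in supremum norm with $\log M\le C(n/\epsilon)^{2/\alpha}$ (Kolmogorov and Tikhomirov, 1959). Conditioning on the latent variables shows that graphons this close have laws at relative entropy at most $C\epsilon^2$. Let $\epsilon\to0$ sufficiently slowly.

In both cases $\mathbb E\,d_{TV}(\widehat P,P_W)\to0$ uniformly. Draw $Y$ from $\widehat P$. Condition on the training data and on the latent variables of $Y$, and fix $\ell$ and a permutation. Each pair then disagrees independently with probability at least $1/4$. Hoeffding's inequality and a union bound over $L\,n!$ choices show that $Y$ is new w.h.p. Now apply (1). ∎

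### A.5 Proofs of the corollaries

*Corollary 4.1.* Condition on the latent variables of the training graphs and on $Y$. By Bayes' rule and privacy, each training indicator takes either value with probability at least $e^{-\varepsilon}/4$, given all the others.

For a fixed $\ell$ and permutation, the number of disagreements with $Y$ therefore dominates a binomial variable with parameters $\binom n2$ and $e^{-\varepsilon}/4$. A union bound over $L\,n!$ choices shows that $Y$ is new w.h.p., uniformly in $W$. The claim follows from (1). ∎

*Corollary 4.2.* For fixed $n$, the map $W\mapsto\operatorname{Fresh}(G_n,W)$ is continuous in $L^1$. Hence
$$\mathcal U_j=\bigcup_{n\ge j}\{W:\operatorname{Fresh}(G_n,W)<1/j\}$$
is open.

Step functions $W_0$ with equal blocks and values in $(1/4,3/4)\setminus\{1/2\}$ are dense. For such a function, take $m=\lceil(\log n)^2\rceil$ and refine its partition into $k\in[m^{200},2m^{200}]$ equal blocks. Put $p_{ab}=W_0(a,b)+n^{-1/4}(a+b)/k$.

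For large $n$, the row means of $p$ differ by at least $n^{-1/4}/k\ge n^{-1/3}$. Theorem 3.2 then gives elements of $\mathcal U_j$ converging to $W_0$, so each $\mathcal U_j$ is dense. The space of graphons is complete, and Baire's theorem applied to $\bigcap_j\mathcal U_j$ finishes the proof. ∎
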